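# Predictor-Corrector Smoothing Methods for Solvable Linear Programs: Convergence Rates without Uniqueness or Strict Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Engelke and Kanzow proved that their predictor-corrector smoothing method converges globally linearly and locally quadratically if the primal-dual solution is unique, the iterates converge to it, and the neighbourhood is sufficiently wide. We show that the unchanged method drives the smoothing parameter to zero Q-linearly on every solvable linear program with a constraint matrix of full row rank, and also on every solvable monotone linear complementarity problem. For the quadratic rate on linear programs, uniqueness alone suffices, and an example shows that it cannot be omitted. We therefore give a modified method. On every solvable linear program of full row rank, it either stops at a solution, or its smoothing parameter converges Q-quadratically to zero and its iterates converge to a strictly complementary solution. If the initial smoothing parameter $\tau_0$ bounds the starting point and some solution in the maximum norm, it reaches accuracy $\varepsilon$ in $O(\sqrt n\,(1+\ln(\tau_0/\varepsilon)))$ iterations.

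**Key Words.** Linear programs, smoothing method, degeneracy, global linear convergence, quadratic convergence, polynomial complexity.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m$, $c\in\mathbb R^n$. The linear program

$$\min c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0 \tag{1}$$

is solvable exactly when its optimality conditions

$$A^T\lambda+s=c,\qquad Ax=b,\qquad x_i\ge0,\ s_i\ge0,\ x_is_i=0\quad(i=1,\dots,n) \tag{2}$$

are solvable. Smoothing methods replace the complementarity conditions by smooth equations depending on a parameter $\tau>0$, and take Newton steps while $\tau$ is driven to zero. Their iterates may have negative components.

Engelke and Kanzow [7] studied a class of such methods which extends the predictor-corrector algorithm of Burke and Xu [3]. They showed that $\tau_k\to0$ if the iterates have an accumulation point, as is the case under strict feasibility. Their rate theorem [7, Theorem 3.5] gives global linear and local quadratic convergence of $\{\tau_k\}$ under three hypotheses: (2) has a unique solution, the iterates converge to it, and the neighbourhood parameter satisfies $\beta>2\sqrt n$.

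We improve these theorems as follows.

- For the method of [7], with any admissible parameters and starting point, $\{\tau_k\}$ converges to zero Q-linearly if and only if (1) is solvable (Theorem 3.3). The same holds for monotone linear complementarity problems, even without a strictly complementary solution (Corollary 3.4).
- For the quadratic rate of that method, uniqueness is the only one of the three hypotheses that is needed (Theorem 3.5). It cannot be removed (Section 4).
- A modified method with the same Newton matrices has the quadratic rate on every solvable problem (1), and its iterates converge (Theorem 3.8). For sufficiently large $\tau_0$, it needs $O(\sqrt n\,(1+\ln(\tau_0/\varepsilon)))$ iterations to reach accuracy $\varepsilon$ (Theorem 3.7).

The global linear rates of Burke and Xu [2, 3, 4] rest on hypotheses that keep the inverse Jacobians bounded. We use no such bound. Instead, we compare the Newton point with a nearest solution in a scaled norm. Error bounds were used earlier by Tseng [18] to obtain local superlinear convergence of a related smoothing method without isolated solutions. For other smoothing methods on monotone problems, Huang, Qi and Sun [12] proved a sub-quadratic rate if an accumulation point is strictly complementary, and Huang [11] proved global convergence under solvability alone.

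Concerning complexity, the polynomial method of Xu and Burke [19] needs positive iterates, and the bound of Hotta, Inaba and Yoshise [9] is polynomial in $1/\varepsilon$. Dai, Diao, Liu and Zhang [6] recently obtained an $O(\sqrt n\ln(1/\varepsilon))$ bound for a smoothing Newton method. Their result covers all symmetric cones and assumes primal and dual strict feasibility. For linear programs, our modified method attains this order without strict feasibility and adds the quadratic rate. Smoothing is also used in the randomized algorithm of [23], whose concern is arithmetic running time.

The modified method follows the predictor-corrector pattern of Mizuno, Todd and Ye [14], along a shifted path of the kind considered by Hotta and Yoshise [10]. Its properties have known counterparts for interior-point methods: see [15, 21] for quadratic convergence on degenerate problems, [1] for convergence of the iterates, and [20, 22] for bounds of order $\sqrt n$ without a feasible start.

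Section 2 states both algorithms and shows that they are well-defined. Section 3 contains the convergence results, Section 4 the example, and Section 5 some closing comments.

Products, quotients, roots, minima and inequalities of vectors are taken componentwise, and $e$ is the vector of ones. We write $x_B$ for the subvector with indices in $B$, $\|\cdot\|$ for the Euclidean norm, and $(x,s)$ for the stacked vector.

## 2 Description of Algorithms

All iterates will satisfy the linear equations in (2). Since $A$ has full rank, $\lambda$ is then an affine function of $s$, so we suppress it. Put

$$\mathcal F:=\{w=(x,s)\mid Ax=b,\ A^T\lambda+s=c\text{ for some }\lambda\},\qquad \mathcal S:=\{w\in\mathcal F\mid\min\{x,s\}=0\}.$$

Thus $\mathcal S$ is the solution set, and $\mathcal F$ is an $n$-dimensional affine space with

$$(x-x')^T(s-s')=0\qquad\forall w,w'\in\mathcal F. \tag{3}$$

We use the Chen-Harker-Kanzow-Smale function [5, 13, 17]

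$$\phi(x,s,\tau):=x+s-\sqrt{(x-s)^2+4\tau^2e}.$$

Its components are concave, and $\phi(w,\tau)\le\phi(w,0)=2\min\{x,s\}$. With each pair $(w,\tau)$, $\tau>0$, we associate the vectors

$$h:=-\tfrac12\phi(w,\tau),\qquad u:=x+h,\qquad v:=s+h.$$

Direct calculation gives the well-known relations (cf. [10])

$$u,v>0,\qquad uv=\tau^2e,\qquad u-v=x-s,\qquad u+v=\sqrt{(x-s)^2+4\tau^2e}. \tag{4}$$

For $w\in\mathcal F$, $\tau>0$, $\sigma\in[0,1]$ and $g\in\mathbb R^n$, consider the linear system

$$A^T\Delta\lambda+\Delta s=0,\qquad A\Delta x=0,\qquad \phi'(w,\tau)(\Delta x,\Delta s,-\sigma\tau)=-\phi(w,\tau)-2g. \tag{5}$$

We call $T(w,\tau;\sigma,g):=w+(\Delta x,\Delta s)$ the *Newton point*.

The method of [7] involves a continuously differentiable function $\psi$ with $\psi(0)=0$, $\psi'>0$ and

$$\gamma\tau\psi'(\tau)\le\psi(\tau)\le\tau\psi'(\tau)\qquad\forall\tau\in[0,\tau_0]$$

for some $\gamma>0$. After eliminating the equation for $\Delta\tau$ and setting the termination tolerance to zero, it reads as follows.

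**Algorithm 2.1** *(Method of Engelke and Kanzow)*

**(S.0)** Choose $w^0\in\mathcal F$ and $\tau_0,\beta>0$ with $\phi(w^0,\tau_0)\le0$ and $\|\phi(w^0,\tau_0)\|\le\beta\tau_0$. Choose $\rho\in(0,1)$ and $0<\hat\sigma_{\min}<\hat\sigma_{\max}<1$. Set $k:=0$.

**(S.1)** If $w^k\in\mathcal S$, stop.

**(S.2)** *(Predictor)* Let $w^+:=T(w^k,\tau_k;1,0)$. If $w^+\in\mathcal S$, stop. Otherwise let $j_k$ be the least integer $j\ge0$ with $\|\phi(w^+,\rho^j\tau_k)\|>\beta\rho^j\tau_k$, and set

$$(\hat w^k,\hat\tau_k):=\begin{cases}(w^k,\tau_k)&\text{if }j_k\le1,\\ (w^+,\rho^{j_k-1}\tau_k)&\text{otherwise.}\end{cases}$$

**(S.3)** *(Corrector)* Choose $\hat\sigma_k\in[\hat\sigma_{\min},\hat\sigma_{\max}]$, and put

$$\sigma_k:=\frac{\hat\sigma_k\psi(\hat\tau_k)}{\hat\tau_k\psi'(\hat\tau_k)},\qquad \Delta\hat w^k:=T(\hat w^k,\hat\tau_k;\sigma_k,0)-\hat w^k.$$

Let $t_k$ be the largest number in $\{1,\rho,\rho^2,\dots\}$ for which

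$$w^{k+1}:=\hat w^k+t_k\Delta\hat w^k,\qquad \tau_{k+1}:=(1-\sigma_kt_k)\hat\tau_k$$

satisfy $\|\phi(w^{k+1},\tau_{k+1})\|\le\beta\tau_{k+1}$.

**(S.4)** Increase $k$ by one and return to (S.1).

The conditions on $\psi$ give $\sigma_k\in[\gamma\hat\sigma_{\min},\hat\sigma_{\max}]$. The relevant neighbourhood, due to Burke and Xu [3], is

$$\mathcal N(\beta):=\{(w,\tau)\mid w\in\mathcal F,\ \tau>0,\ h\ge0,\ \|h\|\le\beta\tau/2\}.$$

The modified method follows the path $\phi(w,\tau)=(\tau/\tau_0)^2\phi(w^0,\tau_0)$, which passes through the starting point. Its predictor is a Newton step with respect to $\tau^2$ rather than $\tau$. This corresponds to $\sigma=1/2$ in (5).

**Algorithm 2.2** *(Modified Method)*

**(S.0)** Choose $w^0\in\mathcal F$ and $\tau_0>0$ with $\phi(w^0,\tau_0)\le0$. Set $p:=-\phi(w^0,\tau_0)/(2\tau_0^2)\ge0$, $\kappa:=1/400$ and $k:=0$.

**(S.1)** If $w^k\in\mathcal S$, stop.

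**(S.2)** *(Predictor)* Let $w^+:=T(w^k,\tau_k;\frac12,0)$ and $\nu_k:=\|x^+s^+\|/\tau_k^2$. If $\nu_k=0$, stop. Otherwise let $t_k\in(0,1)$ solve $\nu_kt^2=\kappa(1-t)$, and set

$$\hat w^k:=(1-t_k)w^k+t_kw^+,\qquad\tau_{k+1}:=\sqrt{1-t_k}\;\tau_k.$$

**(S.3)** *(Corrector)* Set $w^{k+1}:=T(\hat w^k,\tau_{k+1};0,\tau_{k+1}^2p)$.

**(S.4)** Increase $k$ by one and return to (S.1).

Both analyses start from a description of the Newton point in terms of $u$ and $v$.

**Lemma 2.3** *Let $w\in\mathcal F$ and $\tau>0$. For all $w',w''\in\mathcal F$,*

$$\Big\|\frac{x'-x''}u\Big\|^2+\Big\|\frac{s'-s''}v\Big\|^2\le\Big\|\frac{x'-x''}u+\frac{s'-s''}v\Big\|^2. \tag{6}$$

*System (5) is uniquely solvable, and $w^+=T(w,\tau;\sigma,g)$ is the unique point of $\mathcal F$ with*

$$\frac{x^++g}u+\frac{s^++g}v=2(1-\sigma)e. \tag{7}$$

**Proof.** Inequality (6) follows from (3) and $uv=\tau^2e$. By (4), the partial derivatives of $\phi_i$ with respect to $x_i,s_i,\tau$ are $2v_i$, $2u_i$, $-4\tau$, each divided by $u_i+v_i$. Hence the last equation in (5) is

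$$v\Delta x+u\Delta s=(h-g)(u+v)-2\sigma\tau^2e.$$

Adding $vx+us=2\tau^2e-h(u+v)$ and dividing by $\tau^2$ gives (7). The affine map $w'\mapsto x'/u+s'/v$ from $\mathcal F$ to $\mathbb R^n$ is injective by (6), and therefore bijective. $\square$

If $\nu_k=0$ in Algorithm 2.2, then $x^+s^+=0$ and $x^+/u+s^+/v=e$, so $w^+\in\mathcal S$. Thus either algorithm can stop only at a solution. *In all statements about limits and rates, we assume that it does not stop.*

**Lemma 2.4** *(a) Let $(w,\tau)\in\mathcal N(\beta)$, $\sigma\in(0,1)$, $w^+=T(w,\tau;\sigma,0)$, and*

$$\omega:=\tfrac12\big(x^+/u-s^+/v\big). \tag{8}$$

*If $\Omega>0$ and $\|\omega\|\le\Omega$, then $((1-t)w+tw^+,(1-\sigma t)\tau)\in\mathcal N(\beta)$ whenever*

$$0\le t\le\min\Big\{\frac1{2+2\Omega},\frac{\beta(1-\sigma)}{2\Omega^2}\Big\}. \tag{9}$$

*(b) Algorithm 2.1 is well-defined, and all pairs $(w^k,\tau_k)$ and $(\hat w^k,\hat\tau_k)$ lie in $\mathcal N(\beta)$.*

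**Proof.** (a) Let $h(t)$ belong to the new pair. Concavity of $\phi$ and (5) give

$$d:=h(t)-(1-t)h\ge0\qquad\forall t\in[0,1]. \tag{10}$$

By (7),

$$\bar u:=(1-t)u+tx^+=u\big((1-\sigma t)e+t\omega\big),\qquad \bar v:=(1-t)v+ts^+=v\big((1-\sigma t)e-t\omega\big).$$

Under (9) we have $\bar u+\bar v\ge(u+v)/2\ge\tau e$. Relation (4) at the new pair says $(\bar u+d)(\bar v+d)=(1-\sigma t)^2\tau^2e$, that is,

$$d(\bar u+\bar v+d)=t^2\tau^2\omega^2.$$

Hence $d\le t^2\tau\omega^2$, and

$$\|h(t)\|\le(1-t)\beta\tau/2+t^2\tau\Omega^2\le(1-\sigma t)\beta\tau/2.$$

(b) Suppose $(w^k,\tau_k)\in\mathcal N(\beta)$. The integer $j_k$ exists because $\phi(w^+,0)\ne0$. For $\sigma=1$, equation (7) gives $\min\{x^+,s^+\}\le0$, so $\phi(w^+,\cdot)\le0$. Thus $(\hat w^k,\hat\tau_k)\in\mathcal N(\beta)$. The line search is finite by (a), and its result lies in $\mathcal N(\beta)$ by (10). $\square$

For Algorithm 2.2 we need an elementary inequality.

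**Lemma 2.5** *Let $u,v,u',v'$ be positive vectors with $u'-v'=u-v$ and $u'v'=uv(e+\eta)$, where $\|\eta\|\le1/2$. Then $\|(u'/u-e,\ v'/v-e)\|\le\|\eta\|$.*

**Proof.** It suffices to treat scalars. The numbers $\xi=u'/u-1$ and $\zeta=v'/v-1$ have the same sign, since $u\xi=v\zeta$. From $(1+\xi)(1+\zeta)=1+\eta\ge1/2$ we then get $\xi,\zeta\ge-1/2$. Therefore

$$\eta^2-\xi^2-\zeta^2=\xi\zeta(2+2\xi+2\zeta+\xi\zeta)\ge0.\qquad\square$$

The following notation refers to iteration $k$ of Algorithm 2.2, and we omit the index $k$ where possible. The vectors $u,v$ belong to $(w^k,\tau_k)$, and $\hat u,\hat v$ belong to $(\hat w^k,\tau_{k+1})$. Put

$$\tilde u^k:=x^k+\tau_k^2p=u(e+\xi^k),\qquad\tilde v^k:=s^k+\tau_k^2p=v(e+\zeta^k),\qquad\delta_k:=\|(\xi^k,\zeta^k)\|,$$

which defines $\xi^k$ and $\zeta^k$. For the predictor, let $y:=x^+/u$ and $z:=s^+/v$. Then $y+z=e$ by (7), and $\nu_k=\|yz\|$. Set

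$$\bar u:=(1-t)u+tx^+=u(e-tz),\qquad\bar v:=(1-t)v+ts^+=v(e-ty).$$

For the corrector, (7) shows that there is a vector $\omega^k$ with

$$\tilde u^{k+1}=\hat u(e+\omega^k),\qquad\tilde v^{k+1}=\hat v(e-\omega^k). \tag{11}$$

**Lemma 2.6** *Algorithm 2.2 is well-defined, and the following hold for every $k$:*

*(a) $\delta_k\le2\kappa^2$, $\tilde u^k,\tilde v^k>0$ and $\tilde u^k\tilde v^k\le\tau_k^2e$.*

*(b) $\|(\bar u/\hat u-e,\ \bar v/\hat v-e)\|\le\kappa$. Moreover, $0<\bar u,\hat u\le2.1u$ and $0<\bar v,\hat v\le2.1v$.*

*(c) For every $w'\in\mathcal F$,*

$$\|\omega^k\|\le\Big\|\Big(\frac{x'+\tau_{k+1}^2p}{\hat u}-e,\ \frac{s'+\tau_{k+1}^2p}{\hat v}-e\Big)\Big\|.$$

*(d) $\|\omega^k\|\le1.1\kappa$ and $\delta_{k+1}\le\|\omega^k\|^2$.*

**Proof.** The algorithm is well-defined by Lemma 2.3.

(b) We have $(e-tz)(e-ty)=(1-t)(e+\eta)$, where $\eta:=t^2yz/(1-t)$ has norm $\kappa$. The two factors have a positive product and the sum $(2-t)e$, so their components lie in $(0,2)$. Also $\bar u-\bar v=\hat u-\hat v$ and $\bar u\bar v=\hat u\hat v(e+\eta)$. Lemma 2.5 gives the first inequality. Consequently $\hat u\le\bar u/(1-\kappa)\le2.1u$, and likewise for $\hat v$.

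(c) Denote the pair on the right by $(\xi',\zeta')$. By (3) and (11), $(\omega-\xi')^T(\omega+\zeta')=0$. Hence

$$\|\omega\|^2=\omega^T(\xi'-\zeta')+\xi'^T\zeta'\le\tfrac12\|\omega\|^2+\tfrac12\|\xi'-\zeta'\|^2+\xi'^T\zeta'=\tfrac12\|\omega\|^2+\tfrac12\|(\xi',\zeta')\|^2.$$

(a), (d) The choice of $p$ gives $\delta_0=0$, so (a) holds for $k=0$. Assume (a) for some $k$. Since $\hat x+\tau_{k+1}^2p=\bar u+(1-t)u\xi$ and $(1-t)u/\hat u=\hat v/v$, we have

$$\frac{\hat x+\tau_{k+1}^2p}{\hat u}-e=\Big(\frac{\bar u}{\hat u}-e\Big)+\frac{\hat v}v\,\xi,$$

and symmetrically for $\hat s$. Parts (b) and (c), with $w'=\hat w^k$, yield $\|\omega^k\|\le\kappa+2.1\delta_k\le1.1\kappa$. By (11), $\tilde u^{k+1}$ and $\tilde v^{k+1}$ are positive with product $\tau_{k+1}^2(e-(\omega^k)^2)$. Their difference is $x^{k+1}-s^{k+1}$. Lemma 2.5 now gives $\delta_{k+1}\le\|\omega^k\|^2\le2\kappa^2$. $\square$

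## 3 Convergence Properties

We use two classical results, both for the case $\mathcal S\neq\emptyset$.

First, by Robinson's theorem [16], a multifunction whose graph is a finite union of polyhedra is locally upper Lipschitz at every point. Applied to the inverse of the map $w\mapsto\min\{x,s\}$ on $\mathcal F$, it yields constants $L,\varepsilon_0>0$ with

$$\operatorname{dist}(w,\mathcal S)\le L\|\min\{x,s\}\|\qquad\text{for all }w\in\mathcal F\text{ with }\|\min\{x,s\}\|\le\varepsilon_0. \tag{12}$$

This does not require $\mathcal S$ to be bounded.

Second, by the Goldman-Tucker theorem [8], a solvable linear program has a strictly complementary solution, that is, a point $\bar w\in\mathcal S$ with $\bar x+\bar s>0$. We do not use this fact before Theorem 3.5.

We begin with Algorithm 2.1. The next lemma takes the place of a bound on the inverse Jacobians. It is essential that the solution $w^*$ may depend on $(w,\tau)$.

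**Lemma 3.1** *Let $\mathcal S\ne\emptyset$. There is a constant $C$, depending only on $\mathcal F$, $\beta$ and $\tau_0$, such that for each $(w,\tau)\in\mathcal N(\beta)$ with $\tau\le\tau_0$ some $w^*\in\mathcal S$ satisfies*

$$\|x^*/u+s^*/v\|\le C.$$

**Proof.** By (3), any two solutions satisfy $x^Ts'=x'^Ts=0$, so $\mathcal S$ is convex. Averaging finitely many solutions gives $\bar w\in\mathcal S$ whose support contains that of every solution. Let $\theta>0$ be a lower bound for its positive components.

From (3) and $h\ge0$ we obtain

$$\bar x^Ts+\bar s^Tx\le x^Ts=n\tau^2-h^T(u+v)+\|h\|^2\le(n+\beta^2/4)\tau^2.$$

Add $h^T(\bar x+\bar s)$ and divide by $\tau^2$. In view of $uv=\tau^2e$, this gives

$$\sum_{i=1}^n\Big(\frac{\bar x_i}{u_i}+\frac{\bar s_i}{v_i}\Big)\le\frac{C_1}\tau,\qquad C_1:=(n+\beta^2/4)\tau_0+\frac\beta2\|\bar x+\bar s\|. \tag{13}$$

Furthermore, $\min\{x,s\}=\min\{u,v\}-h$ and $0<\min\{u,v\}\le\tau e$, so

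$$\|\min\{x,s\}\|\le(\sqrt n+\beta/2)\tau. \tag{14}$$

Put $\bar\tau:=\varepsilon_0/(\sqrt n+\beta/2)$. If $\tau\ge\bar\tau$, then $w^*=\bar w$ gives the bound $C_1/\bar\tau$ by (13).

If $\tau<\bar\tau$, let $w^*$ be the solution nearest to $w$. By (12) and (14),

$$\|x^*-u\|,\ \|s^*-v\|\le C_2\tau,\qquad C_2:=L(\sqrt n+\beta/2)+\beta/2.$$

Whenever $x_i^*>0$, we have $\bar x_i\ge\theta$, and (13) gives $\tau/u_i\le C_1/\theta$. Thus

$$x_i^*/u_i\le1+C_2\tau/u_i\le1+C_1C_2/\theta.$$

The same bound holds for $s_i^*/v_i$. Since $x^*s^*=0$, we may take $C:=\max\{C_1/\bar\tau,\ \sqrt n(1+C_1C_2/\theta)\}$. $\square$

**Proposition 3.2** *Let $\mathcal S\ne\emptyset$. For all $(w,\tau)\in\mathcal N(\beta)$ with $\tau\le\tau_0$ and all $\sigma\in[0,1]$, the vector $\omega$ formed from $w^+=T(w,\tau;\sigma,0)$ by (8) satisfies $\|\omega\|\le\Omega:=\sqrt n+C$.*

**Proof.** Take $w^*$ from Lemma 3.1, and put $f:=(x^+-x^*)/u$ and $f':=(s^+-s^*)/v$. Then $f^Tf'\ge0$ by (3), so (7) gives

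$$\|f-f'\|\le\|f+f'\|\le2\sqrt n+C.$$

Now $2\omega=(f-f')+(x^*/u-s^*/v)$. The last vector has norm at most $C$, because $x^*$ and $s^*$ have disjoint supports. $\square$

We can now prove the main result on the unchanged method.

**Theorem 3.3** *For any infinite sequence generated by Algorithm 2.1, the following are equivalent:*

*(a) $\mathcal S\ne\emptyset$.*

*(b) There is $q\in(0,1)$ with $\tau_{k+1}\le q\tau_k$ for all $k$.*

*(c) $\tau_k\to0$.*

*In this case $\operatorname{dist}(w^k,\mathcal S)=O(\tau_k)=O(q^k)$. The factor $q$ can be chosen to depend only on $\mathcal F,\beta,\tau_0,\rho,\gamma,\hat\sigma_{\min}$ and $\hat\sigma_{\max}$.*

**Proof.** Assume (a), and put

$$\bar t:=\min\Big\{\frac1{2+2\Omega},\frac{\beta(1-\hat\sigma_{\max})}{2\Omega^2}\Big\}.$$

By Lemma 2.4 and Proposition 3.2, every $t\le\bar t$ passes the test in (S.3). Hence $t_k\ge\rho\bar t$. Since $\hat\tau_k\le\tau_k$, statement (b) holds with $q:=1-\gamma\hat\sigma_{\min}\rho\bar t$.

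Clearly (b) implies (c). If (c) holds, then $\min\{x^k,s^k\}\to0$ by (14), whose proof did not use solvability. The image of $\mathcal F$ under the piecewise linear map $w\mapsto\min\{x,s\}$ is a finite union of polyhedra. It is therefore closed and contains zero, which is (a).

The distance estimate follows from (12) and (14). $\square$

**Corollary 3.4** *Let $M\in\mathbb R^{n\times n}$ be positive semidefinite, not necessarily symmetric, and let $a\in\mathbb R^n$. Apply Algorithm 2.1 to the linear complementarity problem with $\mathcal F=\{(x,s)\mid s=Mx+a\}$, replacing the first two equations in (5) by $\Delta s=M\Delta x$. Then the algorithm is well-defined, and Theorem 3.3 remains true.*

**Proof.** The proofs of Lemmas 2.3, 2.4 and 3.1, Proposition 3.2 and Theorem 3.3 use only that $\mathcal F$ is an $n$-dimensional affine space on which (3) holds with "$\ge$" in place of "$=$". Both properties hold here, and (12) is valid for any affine space. $\square$

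We return to linear programs and remove two of the three hypotheses from the local part of [7, Theorem 3.5].

**Theorem 3.5** *If $\mathcal S=\{w^*\}$, then Algorithm 2.1, with any $\beta$ admitted by (S.0), satisfies $w^k\to w^*$ and $\tau_{k+1}=O(\tau_k^2)$.*

**Proof.** Theorem 3.3 gives $w^k\to w^*$ and $\tau_k\to0$, hence $(u^k,v^k)\to w^*$. The solution is strictly complementary. Let $B$ and $N$ be the supports of $x^*$ and $s^*$. Then $v_B^k$ and $u_N^k$ are $O(\tau_k^2)$ by (4).

The predictor point is $w^+=(u\omega,-v\omega)$, so Proposition 3.2 gives $(x_N^+,s_B^+)=O(\tau_k^2)$. The affine map $w\mapsto(x_N,s_B)$ is injective on $\mathcal F$, since a small move from $w^*$ along a nonzero direction in its kernel would produce a second solution. Therefore $w^+-w^*=O(\tau_k^2)$.

In particular, the numbers $|x_i^+-s_i^+|$ are bounded away from zero for large $k$. From

$$|\phi_i(w^+,\tau)|\le2|\min\{x_i^+,s_i^+\}|+2\tau^2/|x_i^+-s_i^+|$$

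we obtain a constant $C_3$ with $\|\phi(w^+,\tau)\|\le C_3\tau_k^2$ for all $\tau\in[0,\tau_k]$ and all large $k$. The definition of $j_k$ then gives $\beta\rho^{j_k}<C_3\tau_k$. Thus eventually $j_k\ge2$, and

$$\tau_{k+1}\le\rho^{j_k-1}\tau_k\le C_3\tau_k^2/(\beta\rho).\qquad\square$$

The rest of this section concerns Algorithm 2.2. The idea of the complexity proof is that every very short predictor step increases the quantity

$$\pi_k:=p^T(x^k+s^k)+(\tau_k^2+\tau_0^2)\|p\|^2,$$

which is confined to a bounded interval.

**Lemma 3.6** *Let $w^*\in\mathcal S$ and $\Gamma:=n+p^T(x^*+s^*)+\tau_0^2\|p\|^2$. Then, for every $k$:*

*(a) $\pi_k\ge0$ and $\pi_k+\big((x^*)^T\tilde v^k+(s^*)^T\tilde u^k\big)/\tau_k^2\le\Gamma$.*

*(b) $1/t_k\le2800\,(\pi_{k+1}-\pi_k+nt_k/2)$.*

**Proof.** (a) We have $\pi_k=p^T(\tilde u+\tilde v)+(\tau_0^2-\tau^2)\|p\|^2\ge0$. By (3),

$$x^Ts=(x^*)^Ts+(s^*)^Tx=(x^*)^T\tilde v+(s^*)^T\tilde u-\tau^2p^T(x^*+s^*).$$

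By Lemma 2.6 (a),

$$n\tau^2\ge\tilde u^T\tilde v=x^Ts+\tau^2\big(\pi_k-\tau_0^2\|p\|^2\big).$$

Combining these two relations proves (a).

(b) Since $\tau_k^2-\tau_{k+1}^2=t\tau^2$, relation (3) gives

$$(\tilde u^k-\tilde u^{k+1})^T(\tilde v^k-\tilde v^{k+1})=t\tau^2(\pi_k-\pi_{k+1}). \tag{15}$$

By (11), the two factors on the left are $u(tz+f)$ and $v(ty+f')$, where

$$f:=\xi+\frac{\hat u}u\Big(\frac{\bar u}{\hat u}-e-\omega\Big),\qquad f':=\zeta+\frac{\hat v}v\Big(\frac{\bar v}{\hat v}-e+\omega\Big).$$

Lemma 2.6 yields

$$\|(f,f')\|\le2\kappa^2+2.1\big(1+1.1\sqrt2\big)\kappa\le6\kappa.$$

Put $X:=t\|(y,z)\|$. From $y+z=e$ we get $-t^2y^Tz=(X^2-nt^2)/2$. Hence (15) implies

$$t(\pi_{k+1}-\pi_k)=-(tz+f)^T(ty+f')\ge\tfrac12X^2-\tfrac12nt^2-6\kappa X-18\kappa^2. \tag{16}$$

If $t\le1/2$, then $X^2\ge2t^2\|yz\|=2\kappa(1-t)\ge\kappa$. If $t>1/2$, then $X^2\ge t^2n/2\ge1/8$. In both cases $X\ge\sqrt\kappa=20\kappa$, and so

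$$\tfrac12X^2-6\kappa X-18\kappa^2\ge(0.5-0.3-0.045)X^2\ge\kappa/7=1/2800.$$

Insert this into (16) and divide by $t$. $\square$

**Theorem 3.7** *Let $w^*\in\mathcal S$, let $\Gamma$ be as in Lemma 3.6, and put $\Lambda:=\ln(\tau_0/\varepsilon)$ for $\varepsilon\in(0,\tau_0)$. Algorithm 2.2 has the following properties:*

*(a) $\tau_{k+1}^2\le\big(1-1/(4200\,\Gamma)\big)\tau_k^2$ for all $k$.*

*(b) It stops at a solution or reaches $\tau_k\le\varepsilon$ within $1+75\sqrt{n\Lambda^2+\Gamma\Lambda}$ iterations.*

*(c) For any $w^0\in\mathcal F$, every positive*

$$\tau_0\ge\max\{\|w^0\|_\infty,\|w^*\|_\infty\}$$

*is admissible in (S.0). With such a choice, the bound in (b) is at most $1+75\sqrt n\,(\Lambda+4)$, and $\|\min\{x^k,s^k\}\|_\infty\le2\tau_k$ for all $k$.*

**Proof.** Lemma 3.6 gives $0\le\pi_k\le\Gamma$ and $1/t_k\le2800(\Gamma+n/2)\le4200\,\Gamma$. This is (a).

Suppose that $K$ iterations have been completed and $\tau_K>\varepsilon$. Then

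$$\sum_{k<K}t_k\le-\sum_{k<K}\ln(1-t_k)=2\ln(\tau_0/\tau_K)\le2\Lambda.$$

Summing Lemma 3.6 (b) gives $\sum_{k<K}1/t_k\le2800(\Gamma+n\Lambda)$. By the Cauchy-Schwarz inequality, $K^2\le5600\,\Lambda(\Gamma+n\Lambda)$, which proves (b).

In case (c), the definition of $\phi$ gives

$$0\le\tau_0e-\tfrac12(x^0+s^0)\le h^0\le\tau_0e-\min\{x^0,s^0\}\le2\tau_0e.$$

Hence $0\le p\le(2/\tau_0)e$. As $x^*+s^*\le\tau_0e$, we obtain $\Gamma\le n+2n+4n=7n$, and the iteration bound follows. Finally,

$$\min\{x^k,s^k\}=\min\{\tilde u^k,\tilde v^k\}-\tau_k^2p$$

lies between $-2\tau_ke$ and $\tau_ke$ by Lemma 2.6 (a). $\square$

The last result of this section holds for every starting pair admitted by (S.0), and it allows $\mathcal S$ to be unbounded.

**Theorem 3.8** *Let $\mathcal S\ne\emptyset$. Every infinite sequence generated by Algorithm 2.2 satisfies $\tau_k\to0$ and $\tau_{k+1}=O(\tau_k^2)$, and $\{w^k\}$ converges R-quadratically to a strictly complementary solution.*

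**Proof.** Theorem 3.7 (a) gives $\tau_k\to0$. Let $\bar w$ be a strictly complementary solution, and let $B,N$ be the supports of $\bar x,\bar s$. Every solution has $x_N=0$ and $s_B=0$. Below, $k$ is large and all constants are independent of $k$.

Apply Lemma 3.6 (a) to $\bar w$. It gives $\tilde v_B,\tilde u_N=O(\tau^2)$. Since $\delta_k\le1/2$, also

$$v_B,\ u_N=O(\tau^2). \tag{17}$$

By (4), the components of $u_B$ and $v_N$ are therefore bounded away from zero. From $h=\tau^2p-u\xi=\tau^2p-v\zeta$ and (17) we get $h=O(\tau^2)$. Hence $\min\{x,s\}=\min\{u,v\}-h=O(\tau^2)$.

Let $w^*$ be the solution nearest to $w^k$. By (12), $w^*-(u,v)=O(\tau^2)$, and so

$$x_B^*/u_B=e+O(\tau^2),\qquad s_N^*/v_N=e+O(\tau^2). \tag{18}$$

Inequality (6), applied to $w^+$ and $w^*$, now gives

$$\|y-x^*/u\|^2+\|z-s^*/v\|^2\le\|e-x^*/u-s^*/v\|^2=O(\tau^4).$$

Thus $y_N,z_B=O(\tau^2)$. Since $y+z=e$, it follows that $\nu_k=O(\tau^2)$. Therefore $1-t_k\le\nu_k/\kappa=O(\tau_k^2)$, which proves $\tau_{k+1}=O(\tau_k^2)$.

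We turn to the iterates. By Lemma 2.6 (b) and (17), the vector $\hat u-\bar u=\hat v-\bar v$ is $O(\tau^2)$. Together with $y_N,z_B=O(\tau^2)$ and $\hat u\hat v=(1-t)uv$, this gives

$$\frac{\hat u_B}{u_B}=\frac{(1-t)v_B}{\hat v_B}=e+O(\tau^2),\qquad\frac{\hat v_N}{v_N}=\frac{(1-t)u_N}{\hat u_N}=e+O(\tau^2). \tag{19}$$

We use Lemma 2.6 (c) with $w':=(1-t)w^k+tw^*$. Here

$$x'+\tau_{k+1}^2p=(1-t)u(e+\xi)+tx^*.$$

By (18) and (19), the vector $(x'+\tau_{k+1}^2p)/\hat u-e$ equals $(1-t)\xi_B+O(\tau^2)$ on $B$ and $\xi_N+O(\tau^2)$ on $N$. Symmetrically, $(s'+\tau_{k+1}^2p)/\hat v-e$ equals $\zeta_B+O(\tau^2)$ on $B$ and $(1-t)\zeta_N+O(\tau^2)$ on $N$. Consequently

$$\|\omega^k\|\le\delta_k+O(\tau_k^2).$$

Put $r_k:=\|\omega^k\|+\tau_k^2$. Lemma 2.6 (d) and the quadratic rate of $\{\tau_k\}$ give

$$r_{k+1}\le\|\omega^k\|^2+O(\tau_k^4).$$

Hence $r_{k+1}=O(r_k^2)$. Since $\|\omega^k\|\le1/2$ and $\tau_k\to0$, we also have $r_{k+1}\le r_k/2$ for large $k$. Thus $r_k\to0$ Q-quadratically, and $\sum_{j\ge k}r_j=O(r_k)$.

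By (11), $u^{k+1}=\hat u(e+\omega^k)/(e+\xi^{k+1})$. Therefore (19) and Lemma 2.6 (d) give $u_B^{k+1}/u_B^k=e+O(r_k)$, and likewise $v_N^{k+1}/v_N^k=e+O(r_k)$. Taking logarithms and summing, we see that $u_B^k$ and $v_N^k$ converge to finite positive limits, with errors $O(r_k)$. The vectors $u_N^k$, $v_B^k$ and $h^k$ are $O(r_k)$. So $w^k=(u^k-h^k,v^k-h^k)$ converges, with error $O(r_k)$, to a strictly complementary solution. $\square$

## 4 An Example

This section shows that, under solvability alone, Theorem 3.3 can be extended neither to a superlinear rate for $\{\tau_k\}$ nor to boundedness of the iterates. Take the problem

$$\min 0\quad\text{s.t.}\quad x_1-x_2=1,\ x\ge0.$$

Points of $\mathcal F$ have $s=(-\lambda,\lambda)$, and they are solutions exactly when $x_2\ge0$ and $\lambda=0$. We run Algorithm 2.1 with any $\rho\in(0,1)$ and

$$x^0=(2,1),\quad\lambda^0=10^{-3},\quad\tau_0=0.1,\quad\beta=3>2\sqrt2,\quad\psi(\tau)=\tau,\quad[\hat\sigma_{\min},\hat\sigma_{\max}]=[0.4,0.6].$$

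**Proposition 4.1** *In both of the following cases, the algorithm never stops, rejects every predictor step, and satisfies $\tau_{k+1}=(1-\hat\sigma_k)\tau_k$.*

*(a) If $\hat\sigma_k=0.5$ for all $k$, then $\{w^k\}$ converges to a strictly complementary solution.*

*(b) If $\hat\sigma_0=0.5$ and $\hat\sigma_k=0.4$ for $k\ge1$, then $\|w^k\|\to\infty$.*

**Proof.** We show that the conditions

$$x_2\ge1,\qquad\tau\le0.1,\qquad|x_is_i|\le\tau^2\quad(i=1,2), \tag{20}$$

which hold initially, are preserved. They imply $(x+s)^2\le(x-s)^2+4\tau^2e$. Hence $h\ge0$, $u\ge x$ and $h_i=\tau^2/u_i-s_i\le2\tau^2$. In particular, $(w,\tau)\in\mathcal N(3)$. Moreover,

$$d:=u_1-u_2=1+h_1-h_2\in[0.98,1.02],\qquad\theta:=u_2^2/\|u\|^2\in(1/6,1),$$

where we used $u_1\le2.02u_2$. With $\mu:=2(1-\sigma)$ and $g=0$, the solution of (7) is given by

$$\lambda^+=\tau^2\,\frac{1-\mu d}{\|u\|^2},\qquad x_2^+=\mu x_2+\theta(\mu-1)+\mu\big(\theta h_1+(1-\theta)h_2\big). \tag{21}$$

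For the predictor, $\mu=0$ and $x_2^+=-\theta$. So $w^+\notin\mathcal S$ and $\|\phi(w^+,\tau)\|\ge2\theta>1/3>\beta\tau$. The step is rejected.

For the corrector, $\mu\in\{1,1.2\}$. Then $|1-\mu d|\le0.224$ and $\|u\|>2$, so

$$|s_i^+/v_i|=u_i|1-\mu d|/\|u\|^2\le1/8.$$

By (7),

$$|x_i^+s_i^+|\le\tfrac18\big(1.2+\tfrac18\big)\tau^2\le\tau^2/4\le(1-\sigma)^2\tau^2.$$

Also $x_2^+\ge\mu x_2$ by (21). Thus $(w^+,(1-\sigma)\tau)$ satisfies (20), and the full step is accepted.

In case (a), (21) gives $0\le x_2^{k+1}-x_2^k\le2\tau_k^2$. Hence $x_2^k\le1.03$ and $u_1u_2\le2.2$. If $0<\lambda^k\le\tau_k^2/10$, as is true for $k=0$, then

$$1-d=\frac{\tau_k^2d}{u_1u_2}-2\lambda^k>0,$$

and (21) gives $0<\lambda^{k+1}\le0.004\,\tau_k^2\le\tau_{k+1}^2/10$. So no iterate is a solution. The sequence $\{x^k\}$ converges to a positive vector, and $s^k\to0$.

In case (b), the first iteration is the same as in (a). Afterwards $\mu d>1$, so $\lambda^{k+1}<0$ and no iterate is a solution. Finally, $x_2^{k+1}\ge1.2\,x_2^k$ for $k\ge1$. $\square$

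In case (a), all hypotheses of [7, Theorem 3.5] hold except uniqueness, and the rate of $\{\tau_k\}$ is exactly linear. The centering parameters in case (b) are those produced by the rule in [7, Section 4] when all predictor steps fail. Here the iterates have no accumulation point, so the convergence theorems of [7] do not apply, whereas Theorem 3.3 does.

## 5 Concluding Remarks

Solvability is necessary and sufficient for the global linear convergence of the Engelke-Kanzow method, both for linear programs and for monotone linear complementarity problems. The quadratic rate of that method can fail when the solution is not unique. For linear programs, Algorithm 2.2 recovers this rate under solvability alone, has convergent iterates, and satisfies an iteration bound of order $\sqrt n$ when $\tau_0$ is sufficiently large.

Two limitations remain. The factor $q$ in Theorem 3.3 depends on the problem data through Lemma 3.1, so we obtain no polynomial bound for Algorithm 2.1 itself. Also, Algorithm 2.2 stays close to its path, and the constant $\kappa$ was chosen to keep the proofs short. We have not tested it numerically, and a practical version would probably need longer steps.

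## References

[1] J.F. Bonnans and F.A. Potra: *On the convergence of the iteration sequence of infeasible path following algorithms for linear complementarity problems.* Mathematics of Operations Research 22, 1997, pp. 378–407.

[2] J.V. Burke and S. Xu: *The global linear convergence of a noninterior path-following algorithm for linear complementarity problems.* Mathematics of Operations Research 23, 1998, pp. 719–734.

[3] J.V. Burke and S. Xu: *A non-interior predictor-corrector path following algorithm for the monotone linear complementarity problem.* Mathematical Programming 87, 2000, pp. 113–130.

[4] J.V. Burke and S. Xu: *Complexity of a noninterior path-following method for the linear complementarity problem.* Journal of Optimization Theory and Applications 112, 2002, pp. 53–76.

[5] B. Chen and P.T. Harker: *A non-interior-point continuation method for linear complementarity problems.* SIAM Journal on Matrix Analysis and Applications 14, 1993, pp. 1168–1190.

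[6] Y.-H. Dai, R. Diao, X.-W. Liu and R.-J. Zhang: *Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming.* arXiv:2604.04376, 2026.

[7] S. Engelke and C. Kanzow: *Predictor-corrector smoothing methods for linear programs with a more flexible update of the smoothing parameter.* Computational Optimization and Applications 23, 2002, pp. 299–320. Numbering refers to Preprint 162, Hamburger Beiträge zur Angewandten Mathematik, Reihe A, 2001.

[8] A.J. Goldman and A.W. Tucker: *Theory of linear programming.* In: *Linear Inequalities and Related Systems.* Princeton University Press, 1956, pp. 53–97.

[9] K. Hotta, M. Inaba and A. Yoshise: *A complexity analysis of a smoothing method using CHKS-functions for monotone linear complementarity problems.* Computational Optimization and Applications 17, 2000, pp. 183–201.

[10] K. Hotta and A. Yoshise: *Global convergence of a class of non-interior point algorithms using Chen-Harker-Kanzow-Smale functions for nonlinear complementarity problems.* Mathematical Programming 86, 1999, pp. 105–133.

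[11] Z.-H. Huang: *Locating a maximally complementary solution of the monotone NCP by using non-interior-point smoothing algorithms.* Mathematical Methods of Operations Research 61, 2005, pp. 41–55.

[12] Z.-H. Huang, L. Qi and D. Sun: *Sub-quadratic convergence of a smoothing Newton algorithm for the $P_0$- and monotone LCP.* Mathematical Programming 99, 2004, pp. 423–441.

[13] C. Kanzow: *Some noninterior continuation methods for linear complementarity problems.* SIAM Journal on Matrix Analysis and Applications 17, 1996, pp. 851–868.

[14] S. Mizuno, M.J. Todd and Y. Ye: *On adaptive-step primal-dual interior-point algorithms for linear programming.* Mathematics of Operations Research 18, 1993, pp. 964–981.

[15] F.A. Potra: *A quadratically convergent predictor-corrector method for solving linear programs from infeasible starting points.* Mathematical Programming 67, 1994, pp. 383–406.

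[16] S.M. Robinson: *Some continuity properties of polyhedral multifunctions.* Mathematical Programming Study 14, 1981, pp. 206–214.

[17] S. Smale: *Algorithms for solving equations.* In: *Proceedings of the International Congress of Mathematicians.* AMS, Providence, 1987, pp. 172–195.

[18] P. Tseng: *Error bounds and superlinear convergence analysis of some Newton-type methods in optimization.* In: G. Di Pillo and F. Giannessi (eds.): *Nonlinear Optimization and Related Topics.* Kluwer Academic Publishers, 2000.

[19] S. Xu and J.V. Burke: *A polynomial time interior-point path-following algorithm for LCP based on Chen-Harker-Kanzow smoothing techniques.* Mathematical Programming 86, 1999, pp. 91–103.

[20] Y. Yang: *Two computationally efficient polynomial-iteration infeasible interior-point algorithms for linear programming.* arXiv:1609.00694, 2016.

[21] Y. Ye, O. Güler, R.A. Tapia and Y. Zhang: *A quadratically convergent $O(\sqrt nL)$-iteration algorithm for linear programming.* Mathematical Programming 59, 1993, pp. 151–162.

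[22] Y. Ye, M.J. Todd and S. Mizuno: *An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm.* Mathematics of Operations Research 19, 1994, pp. 53–67.

[23] *Solving linear programs in truly matrix multiplication time.* arXiv:2612.24403, 2026.
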